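# How Much Rationality Does Consensus in Honest Majority Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic broadcast (ABC) among $n$ players, of whom $t$ are Byzantine and $k$ are rational, is usually proved secure by exhibiting one good equilibrium. Srivastava and Gujar argued that a protocol should be judged by its worst equilibrium. We ask how deeply the players must reason about one another before every insecure outcome disappears.

We answer this exactly for deterministic, partially synchronous protocols with an honest majority. Our model has lock-step rounds, ideal signatures and a steady supply of transactions. Rational players discount the future and prefer a fork to progress, and progress to a stall. They commonly know a bound on the stabilization time, which the protocol does not. A protocol that is secure under all play surviving $m$ rounds of elimination of non-best responses exists if and only if

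$$n>3(t+k)-2\min(m,k).$$

In the same model, all Nash equilibria can be made secure exactly when $n>3(t+k)-2$, and all sequential equilibria exactly when $n>3t+k$. The impossibility allows bounded rewards and penalties settled on the ledger. The matching protocol uses no money. It induces rational players to give up their votes by timing the release of certified transactions.

**Keywords:** distributed consensus, blockchains, rationalizability, full implementation

## 1 Introduction

In *Atomic Broadcast* (ABC), $n$ players maintain a common, growing ledger. Under partial synchrony, tolerating $f$ arbitrary faults requires $n>3f$ [9]. The rational threat model seeks to do better by splitting the faults into $t$ Byzantine players and $k$ players who maximize a utility, so that $f=t+k$.

Ranchal-Pedrosa and Gramoli's TRAP [17] passes the one-third barrier by making the prescribed behaviour an equilibrium. Srivastava and Gujar [20] objected that a second, insecure equilibrium may coexist with it. They introduced discounted payoffs for repeated consensus and asked for security at the worst equilibrium. They also proposed pRFT for $t<n/4$ and $f<n/2$, arguing that following it is a dominant strategy.

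That dominance is weak, so it does not remove other equilibria. pRFT waits for $n-t_0$ votes, where $t_0=\lceil n/4\rceil-1$. Suppose $f\ge t_0+2$ and the Byzantine players are silent. Then silence of all rational players is a Nash equilibrium, since nobody can complete a quorum alone and silence leaves no proof of fraud. The model of [20] avoids such outcomes by assuming that indifferent players follow the protocol.

We drop that assumption. Can a protocol itself remove every insecure outcome, and how much must the players believe about one another for it to do so?

### Our Approach

An action is *level 1* if it is a best response to some belief. It is *level $j+1$* if it is a best response to a belief that the other rational players will act at level $j$. Beliefs about the Byzantine players, the message schedule and who is honest are otherwise unrestricted. A protocol is *level-$m$ secure* if it is safe and live whenever rational players act at level $m$.

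Our protocol lets a player *resign*, after which it counts as voting for everything. Honest players never resign. In effect, $d$ resignations reduce both $n$ and $f$ by $d$, which turns $n>3f$ into $n>3f-2d$. We arrange that level 1 forces the last resignation needed, level 2 the one before it, and so on. We then show that no protocol gains more from a level.

| What is guaranteed to be secure | Bound | Source |
|---|---|---|
| Every behaviour of the rational players | $n>3f$ | [9] |
| **Every Nash equilibrium** | $n>3f-2$ | **Corollary 5** |
| **All level-$m$ play** | $n>3f-2\min(m,k)$ | **Theorems 1 and 4** |
| **Every sequential equilibrium** | $n>3t+k$ | **Corollary 5** |
| Play in which the $k$ players are assumed to help liveness | $n>3t+k$ | [14] |
| The prescribed equilibrium (single decision, with deposits) | $n>\max(3t,9f/5)$ | [19] |

*Table 1: Bounds under partial synchrony. The bold rows are exact for deterministic protocols with $n>2f$, in the model of Sections 3 and 4.*

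### 1.1 Our Contributions

Our results concern deterministic protocols with an honest majority, ideal signatures and a steady supply of transactions. Payoffs are of the fork-seeking type of [20], and a round counts as progress when every honest ledger grows in it. Except in Theorem 2, the rational players commonly know a bound on the stabilization time.

Section 4.3 gives two impossibilities.

- If $n\le 3f-2\min(m,k)$, no protocol is level-$m$ secure, even with bounded transfers settled on the ledger (Theorem 1).
- If rational players know no bound on the stabilization time, no depth of reasoning improves on $n>3f$ (Theorem 2).

Section 5 presents the protocol $\mathsf{Resign}$, which depends on the discount factor and uses no transfers.

- It is level-$m$ secure whenever $n>3f-2\min(m,k)$ (Theorem 4).
- It attains the exact thresholds for security of all Nash equilibria and of all sequential equilibria (Corollary 5).

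In particular, $k$ levels suffice throughout pRFT's parameter range. At its extreme point $n=4t+1$, $k=t$, the required depth is exactly $(n-1)/4$. With 101 players, of whom 25 are Byzantine and 25 rational, 25 levels suffice and 24 do not.

## 2 Related Work

**Byzantine Agreement.** The bound $n>3f$ and its partition argument are due to Dwork, Lynch and Stockmeyer [9]. Our protocol uses standard two-phase locking [5, 9] and Dolev–Strong broadcast [8]. It runs a synchronous routine inside an always-safe wrapper, as in [7]. Flexible BFT [14] attains $n>3t+k$ for *alive-but-corrupt* players, who by definition support liveness when they cannot fork. We use its quorum arithmetic and derive that support from incentives. Basilic [18] discounts players who are caught equivocating, and resignation is a voluntary version of this idea.

**Rational Agreement.** TRAP [17] makes the prescribed profile a coalition-resistant equilibrium for $n>\max(3t+3k/2,\,2f)$. SNARE [19] extends the range and identifies a deposit-free regime. CoBRA [3] argues through weak dominance. Avarikioti, Sofikitis and Stefo [4] dispense with honest validators under synchrony, assuming that indifferent validators comply. Wang, Yu and Fang [21] obtain a Bayesian Nash equilibrium under a specified belief, which includes that the network has stabilized. Equilibria in which consensus fails appear in the voting games of [2, 13]. To our knowledge, no earlier work determines resilience as a function of the depth of reasoning.

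**Implementation Theory.** Our solution concept is an action-by-action form of rationalizability [15] with belief in future rationality [16]. Eliaz [10] introduced implementation with faulty players, and Abreu and Matsushima [1] implement by iterated dominance. Removing coordination failure one player at a time appears in Gale [12] and Winter [22]. Chen, Micali and Pass [6] prove level-by-level bounds for auction revenue. In our setting there is no trusted mechanism, and Byzantine players can reward or punish individual rational players.

## 3 Preliminaries

### 3.1 Cryptographic and Network Preliminaries

Fix $t\ge0$ and $k\ge1$, and let $f=t+k$. **Throughout, $n>2f$.** An *assignment* is a partition $(H,K,T)$ of the players into honest, rational and Byzantine ones, with $|K|\le k$ and $|T|\le t$. It does not change during an execution.

Each round $r=1,2,\dots$ has three steps.

1. Each honest or rational player sends a set of packets to other players.
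2. The *environment*, which sees everything, chooses the Byzantine players' packets, delivers some outstanding packets, and hands transactions to players.
3. Each honest player may append transactions to its *ledger*, an initially empty sequence without repetitions.

There is a stabilization round $G\ge 1$: a packet sent in round $r$ is delivered by the end of round $\max(r,G)$. The recipient learns the true sender, but the channel does not reveal the sending round. Signatures and transactions are unforgeable, so a player can use a transaction or another player's signature only after receiving it.

A *history* is a finite initial part of an execution. A player's *view* records its identity and, round by round, what it sent and received. A *protocol* gives an honest player's packets and ledger as deterministic functions of its view. It may depend on $n,t,k,m$ and the payoff parameters, but not on $G$ or the assignment. It also bounds packet lengths by a nondecreasing function of the round, so a player has finitely many choices at each view.

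### 3.2 Atomic Broadcast

Transactions come from disjoint finite sets $X_1,X_2,\dots$, each of size at least two. Members of $X_r$ are not handed out before round $r$. We assume *steady supply*: in each round $r\ge G$, some member of $X_r$ is handed to all honest players.

A *fork* is a pair of honest ledgers of which neither is a prefix of the other.

**Definition 1 (Secure execution).** An execution is *secure* if it has no fork, and every transaction that is handed to all honest players or enters one honest ledger eventually enters all honest ledgers.

### 3.3 Known Results

**Fact 1 (Dolev–Strong [8]).** Suppose that packets arrive in the round in which they are sent, and at most $f$ players deviate. With signatures, a designated sender can broadcast deterministically in $f+1$ rounds. All non-deviating players output the same value, possibly $\bot$, and it is the sender's input if the sender does not deviate.

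**Fact 2 (Fudenberg–Levine [11]).** An infinite-horizon multistage game with finitely many players, finitely many actions at each stage, perfect recall and bounded discounted payoffs has a sequential equilibrium in behaviour strategies.

## 4 Our Model

### 4.1 The Game

An *action* of a rational player is any set of packets it is able to send. The empty set is *silence*. A *strategy* maps views to actions, and an environment maps histories to moves allowed by Section 3.

**Utility Structure.** We use the payoffs of type $\theta=1$ in [20], with $\alpha>0$. We have no separate censorship state, since Definition 1 treats censorship as a failure of liveness.

| State of round $r$ | Meaning | Payoff $u_r$ |
|---|---|---|
| $\sigma_{Fork}$ | A fork exists at the end of the round | $\alpha$ |
| $\sigma_0$ (progress) | No fork, and every honest ledger grew in the round | $0$ |
| $\sigma_{NP}$ (stall) | Otherwise | $-\alpha$ |

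*Table 2: Payoff of a rational player in one round.*

For a discount factor $\delta\in(0,1)$, rational player $i$ has utility
$$U_i=\sum_{r\ge1}\delta^r(u_r+\tau_{i,r}).$$
The *transfer* $\tau_{i,r}$ is any function of the honest views at the end of round $r$ that the protocol designer chooses. We require that $|\tau_{i,r}|\le L$ for some finite $L$, and that $\tau_{i,r}=0$ while no transaction lies in all honest ledgers. This covers rewards and slashing carried out by a commonly confirmed transaction.

### 4.2 Levels of Rationality

Fix the protocol and $G$. A *conjecture* of player $i$ at view $v$ consists of:

- an assignment in which $i$ is rational;
- a history in which $i$ has view $v$;
- an environment, and strategies for the other rational players.

The history can be any that the rules allow. The environment and the strategies govern only the future. A *belief* is a probability distribution on conjectures. The *value* of action $a$ under a belief is the supremum of $i$'s expected utility over its strategies that play $a$ at $v$.

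**Definition 2 (Level-$j$ actions).** Every action is level $0$. An action at $v$ is *level $j+1$* if it has maximum value under some belief in which the other rational players' strategies use only level-$j$ actions. It is *level $\infty$* if it is level $j$ for all $j$.

Action sets are finite. By induction, the sets of level-$j$ actions at a view are nonempty and decrease with $j$. Hence level-$\infty$ actions exist at every view.

**Definition 3 (Level-$m$ security).** A protocol is *level-$m$ secure* if, for every $G$, assignment and environment, every execution in which rational players take only level-$m$ actions is secure.

All conjectures use the same $G$. This expresses that the rational players commonly know a round by which the network is stable.

### 4.3 Impossibilities

**Theorem 1 (Limit of $m$ levels).** *Let $0\le m\le\infty$ and $d=\min(m,k)$. If $2f<n\le 3f-2d$, no protocol is level-$m$ secure, with or without transfers.*

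The proof, in Appendix A, assumes nothing about quorums or leaders. If the honest players cannot confirm anything with the help of $d$ rational players, then silence survives $m$ levels. If they always can, two such executions combine into a fork, and the environment can make that fork strictly optimal.

The assumption that rational players know $G$ cannot simply be dropped.

**Theorem 2 (Unknown stabilization).** *Modify Definition 2 so that each conjecture may name its own stabilization round. If $2f<n\le3f$, then no protocol is level-$m$ secure for any $m\le\infty$.*

The proof is in Appendix B.

## 5 $\mathsf{Resign}$: Rational Consensus Protocol

Let $d=\min(m,k)$ and suppose $n>3f-2d$. Set $q=n-f+d$ and $N=dn$, and choose an integer $g$ with $\delta^g<1/2$. Then
$$2q-n>f\qquad\text{and}\qquad f<q\le n-t. \tag{1}$$

### 5.1 Protocol

A *chain* is a sequence of distinct transactions. The *resignation* of player $i$ is the signed message $\langle Resign\rangle_i$. An honest player never signs one. In every round, it forwards every resignation it holds to all players.

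A *prepare certificate* for $(e,C)$ consists of signatures of $q$ distinct players, each on either $\langle Prepare,e,C\rangle$ or $\langle Resign\rangle$. A *commit certificate* is defined in the same way with $Commit$.

Each honest player $x$ keeps a *lock*, which is a prepare certificate or initially nothing. Its *target* is the longest chain for which it holds a commit certificate, initially the empty chain. The protocol runs in epochs $e=1,2,\dots$ of equal length, each with four phases.

**Report Phase ($f+2$ rounds).** Each player broadcasts a report using Fact 1. The $n$ broadcasts run in parallel, with signatures tagged by epoch and sender. A report contains the player's lock, a commit certificate for epoch $e-1$ if it holds one, and all transactions it knows. Malformed reports are ignored.

After $f+1$ rounds, $x$ keeps the reports it has output, always including its own. Let $B$ be the chain of the highest-epoch lock in these reports, or the empty chain if there is none. The *candidate* of $x$ is $B$ followed by all other reported transactions in lexicographic order.

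The epoch is *closed* for $x$ if some kept report contains a commit certificate for epoch $e-1$, and *open* otherwise. In the last round of the phase, $x$ tells all players which is the case.

**Offer Phase ($d$ passes of $n+2$ rounds).** Round $i\le n$ of pass $p$ is *slot* $s=(p-1)n+i$, and it belongs to player $i$. Player $x$ sets $b_x(s)=1$ if in that round it receives, *directly from $i$*, a packet containing $\langle Resign\rangle_i$. Otherwise it sets $b_x(s)=0$. The last two rounds of a pass are used only for forwarding.

**Vote Phase (2 rounds).** In the first round, $x$ signs $\langle Prepare,e,C\rangle$ for its candidate $C$ and sends it to all. If it then holds a prepare certificate for $(e,C)$, it makes this its lock and sends a signed $\langle Commit,e,C\rangle$ to all in the second round.

**Release Phase ($g(N+1)$ rounds).** Every $g$-th round is a *release round*. Call these rounds $\rho_1<\dots<\rho_{N+1}$. In round $\rho_s$ with $s\le N$, if the epoch is closed for $x$ or $b_x(s)=1$, then $x$ appends the next transaction of its target, if any. In round $\rho_{N+1}$ it appends the rest of its target. Ledgers change at no other time.

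### 5.2 Discussion

**Release times as payment.** In an open epoch, the Release Phase replays the Offer Phase. Since $\delta^g<1/2$, progress in one release round is worth more than progress in all later ones together. Once success is assured by resigning, no threat about the future can outweigh a player's own slot.

**Direct receipt.** Forwarded resignations count in certificates but earn no release. Otherwise a player might send its resignation only to a Byzantine player, wrongly expecting it to be passed on.

**Costs.** An epoch lasts $f+4+d(n+2)+g(dn+1)$ rounds. The incentives are strict, but can be exponentially small in $dn$. We make no claim about players who ignore small gains or pay to send packets.

## 6 Analysis of $\mathsf{Resign}$

Safety needs no assumption on the rational players.

**Claim 1.** *No execution of $\mathsf{Resign}$ has a fork.*

*Proof.* By (1), any two certificates share an honest signer. That signer cast an actual vote in both, since honest players never resign. So at most one chain per epoch has a prepare certificate. A commit certificate for $(e,C)$ contains an honest vote, so $(e,C)$ also has a prepare certificate.

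Suppose $(e,C)$ has a commit certificate. We show by induction on $e'\ge e$ that if $(e',C')$ has a prepare certificate, then $C'$ extends $C$. The case $e'=e$ was just shown.

For $e'>e$, take an honest $x$ who signed both certificates. It locked in epoch $e$, so its own report in epoch $e'$ contains a lock of epoch at least $e$. Its candidate $C'$ therefore extends a chain with a prepare certificate of some epoch in $[e,e')$. By induction, that chain extends $C$.

Chains with commit certificates are thus totally ordered by the prefix relation. Every nonempty honest ledger is a prefix of one of them. ∎

Call epoch $e\ge2$ *late* if epoch $e-1$ starts after round $G$. An epoch *succeeds* if every honest player holds a commit certificate for it at the end of its Vote Phase.

**Claim 2.** *Let $e$ be late.*

1. *In each of the epochs $e-1$ and $e$, all honest players have the same candidate. It contains every transaction known to an honest player when that epoch begins. The honest players also agree on whether $e$ is open.*
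2. *If, when the Vote Phase of $e$ begins, all honest players hold the resignations of a set $R$ with $|H|+|R|\ge q$, then $e$ succeeds.*
3. *If $e$ succeeds, each honest player begins its Release Phase with at least $N+1$ transactions of its target missing from its ledger.*

*Proof.* By Fact 1, honest players keep the same reports, including all honest ones. This gives part 1.

For part 2, $R$ is disjoint from $H$. The honest votes and the resignations of $R$ therefore form both certificates for the common candidate.

For part 3, the Release Phase of epoch $e-1$ has at least $N+1$ rounds. In each of them a new transaction is handed to all honest players. These transactions are in the candidate of epoch $e$, which is now the target. A nonempty honest ledger is still a prefix of a chain certified for an epoch at most $e-1$. That chain was an honest player's candidate, fixed before these transactions were issued. ∎

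A resignation is *public* at the end of a pass if every honest player forwarded it in the last round of that pass. The end of pass $0$ means the end of the Report Phase.

**Lemma 3 (One resignation per level).** *Let $e$ be late and $0\le p\le d$. Consider an execution, under any assignment, in which $e$ is open and the resignations of $p$ players are public at the end of pass $p$. If rational players take only level-$(d-p)$ actions after pass $p$, then $e$ succeeds.*

The proof is in Appendix C.

**Theorem 4.** *If $n>2f$ and $n>3f-2\min(m,k)$, then $\mathsf{Resign}$ is level-$m$ secure without transfers. Under level-$m$ play, for every late epoch $e$, each transaction known to an honest player when epoch $e-1$ begins is in all honest ledgers when epoch $e$ ends.*

*Proof.* Claim 1 excludes forks. Suppose $e$ is late. If it is open, it succeeds by Lemma 3 with $p=0$, because level-$m$ actions are level $d$. If it is closed, every honest player holds a commit certificate for epoch $e-1$.

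In both cases, Claim 2(1) shows that every honest target contains the transaction. The whole target is released in round $\rho_{N+1}$. ∎

Following the protocol remains optimal once the network is stable, even for a coalition.

**Claim 3.** *If all rational players follow the honest protocol, then in every round of a late epoch they receive the largest payoff that any execution gives in that round.*

*Proof.* The set $H\cup K$ follows the protocol and has at least $n-t\ge q$ members. By Fact 1, every epoch that starts after $G$ succeeds. Late epochs are therefore closed. By Claim 2(3), all their release rounds make progress. No execution has a fork, or progress in any other round. ∎

Fixing $G$, an assignment and an environment gives a game among the rational players, whose information sets are their views. Call an equilibrium *secure* if its execution is secure with probability one.

**Corollary 5.** *Let $n>2f$.*

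1. *Some protocol makes every Nash equilibrium of every such game secure if and only if $n>3f-2$.*
2. *Some protocol makes every sequential equilibrium of every such game secure if and only if $n>3t+k$.*

The proof is in Appendix D.

## 7 Conclusion & Future Work

In our model, each of the first $k$ levels of rationality lowers the bound $n>3f$ by exactly two, for as long as the honest players remain a majority. Further levels give nothing. The classical bound and the alive-but-corrupt bound are the two ends of this scale. Security of all Nash equilibria lies only one step from the classical end.

**Future Work.** We leave open the exact threshold without an honest majority, and the effect of randomization with a small error probability. It is also open whether the same resilience is possible with incentives that are only polynomially small.

## Appendix A: Proof for Theorem 1

Fix a protocol. The hypothesis gives $f>2d$. Choose disjoint sets $F_1,F_2$ of $f$ players each. The set $M$ of remaining players has size $n-2f\le f-2d$.

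For $\ell=1,2$, define *world $\ell$* as follows. It has $G=1$. The set $F_\ell$ consists of $k$ rational and $t$ Byzantine players, and its complement $H_\ell$ is honest. The environment delivers all packets at once and keeps the Byzantine players silent. In round $r$ it hands one transaction $z_r^\ell\in X_r$ to the members of $H_\ell$, where $z^1_r\ne z^2_r$.

A history of world $\ell$ is *sparse* if at most $d$ rational players have sent any packet. It is *active* if it ends with a fork or with all honest ledgers nonempty.

**Step 1 (If some world has no sparse active history, the protocol stalls).** Work in that world. Consider an execution in which at most $d$ rational players ever send. It has no fork, and some honest ledger stays empty forever. So it is insecure, every round is a stall, and all transfers vanish. All such executions give the same utility.

If $m\ge k$, every execution is of this kind, and any choice of level-$m$ actions is insecure.

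Now let $m<k$, so that $d=m$. For $0\le j\le m$, let $V_i^j$ be the set of views of $i$ in histories of this world in which $i$ has sent nothing and at most $m-j$ rational players have sent anything. We show by induction that silence is level $j$ at every view in $V_i^j$. This is trivial for $j=0$.

Let $j\ge1$ and $v\in V_i^j$. Take a history witnessing this, and let $S$ be its set of rational senders. Let $i$ conjecture this history and this world. Let it conjecture that every other rational player $i'$ is silent on $V_{i'}^{j-1}$ and takes some level-$(j-1)$ action elsewhere. By induction, these strategies use only level-$(j-1)$ actions.

We have $|S\cup\{i\}|\le m-(j-1)$. As long as all rational senders lie in $S\cup\{i\}$, every other rational player $i'$ has a view in $V_{i'}^{j-1}$ and stays silent. So whatever $i$ does, at most $m$ rational players ever send. All its strategies give the same utility, and silence is level $j$.

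Taking $j=m$, the execution in which all rational players are silent uses only level-$m$ actions. It is insecure.

**Step 2 (Otherwise there is a split fork).** A *split fork* is a history that is legal for all sufficiently large $G$, ends in a fork, and has two honest players who have received no transaction in common.

Let $W_\ell$ be a sparse active history of world $\ell$, with set of rational senders $S_\ell$. The set $F_\ell\setminus S_\ell$ is nonempty, and its members are silent in $W_\ell$.

Suppose first that some $W_\ell$ ends in a fork. Make one member of $F_\ell\setminus S_\ell$ honest, hand it nothing, and delay all packets to and from it. The other players can repeat $W_\ell$ exactly. The result is a split fork.

Otherwise, both histories end with all honest ledgers nonempty. Extend the shorter one, with rational players silent, until the lengths agree. Put
$$A_1=F_2\setminus S_2,\qquad A_2=F_1\setminus S_1,\qquad Z=M\cup S_1\cup S_2 .$$
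These sets partition the players, and $|Z|\le f$. Declare $A_1\cup A_2$ honest, and split $Z$ into at most $k$ rational and at most $t$ Byzantine players. Every sender in $W_\ell$ lies in $H_\ell\cup S_\ell=A_\ell\cup Z$.

Run both histories together. In each round and for both values of $\ell$, each member of $Z$ sends the packets that it sent to $A_\ell\cup Z$ in $W_\ell$. The environment hands out the transactions of both worlds. It delays packets between $A_1$ and $A_2$, and delivers all others at once.

By induction on rounds, members of $Z$ receive everything they received in either history, so they can send these packets. Members of $A_\ell$ have exactly their views from $W_\ell$. They end with nonempty ledgers, having received only transactions of world $\ell$. This is a split fork.

**Step 3 (A split fork can be made strictly optimal).** Let $W$ be a split fork. Let $W[s]$ describe the honest ledgers if $W$ runs for $s$ rounds and nothing is ever delivered or handed out afterwards. These ledgers do not depend on actions after round $s$.

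In every $W[s]$, two honest players have no transaction in common. Hence all transfers vanish. Moreover, every round without a fork is a stall, because nonempty consistent ledgers share their first transaction.

Let $s^*$ be least such that $W[s^*]$ ever has a fork, and let that fork appear in round $r^*$. We have $s^*\ge1$, since all ledgers in $W[0]$ are empty. Call the first $s^*$ rounds of $W$ the *script*. Choose $G>\max(s^*,r^*)$ such that
$$2\alpha\delta^{r^*}>\frac{2(\alpha+L)\,\delta^G}{1-\delta}. \tag{2}$$

The environment follows the script until it ends or some rational player departs from it. From then on, including the round of a departure, it delivers and hands out nothing before round $G$. From round $G$, it delivers everything and supplies transactions.

If all rational players follow the script, the ledgers before round $G$ are those of $W[s^*]$. If one first departs in round $s\le s^*$, they are those of $W[s-1]$, which has only stalls. By (2), **every execution that follows the script gives each rational player more than every execution that departs from it**, by a fixed positive margin.

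We show by induction that the scripted actions are level $j$ for every $j$. At a scripted view, let the player conjecture the true assignment, history and environment. Let it conjecture that the others follow the script at their scripted views and take level-$(j-1)$ actions elsewhere. Its scripted action then has maximum value.

The script, followed by any level-$m$ actions, is therefore level-$m$ play. It contains a fork. ∎

## Appendix B: Proof for Theorem 2

We first show that, under the modified definition, silence is level $j$ at every view for every $j\ge1$. Let $i$ have view $v$ at the start of round $r$. Any history giving this view is legal with stabilization round $r+1$.

Let $i$ conjecture such a history, with any level-$(j-1)$ strategies for the others. The conjectured environment delivers nothing in round $r$, and delivers everything outstanding from round $r+1$ on. It keeps the Byzantine players silent and hands out a fixed sequence of transactions.

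Any strategy that plays $a$ at $v$ can be imitated by staying silent and adding $a$ to the packets of round $r+1$. No other player's view changes, so $i$'s utility is the same. Hence silence has maximum value.

Now apply Appendix A with $d=0$. If some world has no sparse active history, its all-silent execution is insecure, and we have just shown that it is level $m$. Otherwise Steps 2 and 3 apply unchanged. ∎

## Appendix C: Proof for Lemma 3

The two forwarding rounds of a pass give the following property in a late epoch.

> $(*)$ A resignation held by some honest player after round $n$ of a pass is public at the end of that pass.

We use downward induction on $p$, for all assignments at once. Let $R$ be a set of $p$ players whose resignations are public at the end of pass $p$.

If $p=d$, then $|H|+|R|\ge n-f+d=q$. If $K\subseteq R$, then $|H|+|R|\ge n-t\ge q$. In both cases, $e$ succeeds by Claim 2(2).

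So let $p<d$ and choose $i\in K\setminus R$. Let $s$ be its slot in pass $p+1$, and $v$ its view there. It suffices to show that every level-$(d-p)$ action at $v$ sends $\langle Resign\rangle_i$ to some member of $H$. By $(*)$, the resignations of $R\cup\{i\}$ are then public at the end of pass $p+1$, and the induction hypothesis applies.

Let $a$ be an action that sends this resignation to no member of $H$. Let $\pi$ be a strategy that sends it to all players at $v$ and takes level-$(d-p-1)$ actions afterwards. Fix any conjecture at $v$ in which the other rational players use level-$(d-p-1)$ actions. Let $H'$ be its honest set. We compare $\pi$ with $a$ under this conjecture.

**Step 1 (What the conjecture must get right).** Both $H$ and $H'$ are majorities, so some $x$ lies in both. In the actual execution, $x$ told $i$ that $e$ is open. If $p>0$, it also forwarded the resignations of $R$ to $i$.

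These packets are recorded in $v$. They arrived after round $G$, so $x$ sent them in the same rounds of the conjectured history, in which it is also honest. In that history, therefore, $x$ holds the resignations of $R$, and by Claim 2(1) the epoch is open for all of $H'$.

By Claim 1 there is no fork. So $i$'s utility is a constant plus $\alpha Y$, where
$$Y=\sum_{r\text{ a progress round}}\delta^r .$$
Let $P$ be the contribution to $Y$ of the rounds already played, plus
$$\sum_{s'<s}\delta^{\rho_{s'}}\,\mathbf 1\big[\,b_y(s')=1\text{ for all }y\in H'\,\big].$$
All earlier slots are over, so the conjectured history determines $P$.

**Step 2 (Resigning).** Under $\pi$, property $(*)$ makes the resignations of $R\cup\{i\}$ public at the end of pass $p+1$. By the induction hypothesis, applied to the conjectured execution, $e$ succeeds.

By Claim 2(3), no honest player runs out of transactions to release. Thus for $s'\le N$, round $\rho_{s'}$ makes progress exactly when $b_y(s')=1$ for all $y\in H'$. This holds for $s'=s$, because $i$ sent its resignation to everyone. Hence
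$$Y\ge P+\delta^{\rho_s}.$$

**Step 3 (Not resigning).** Consider any strategy that plays $a$ at $v$. The epoch is open, so for $s'\le N$, round $\rho_{s'}$ can make progress only if $b_y(s')=1$ for all $y\in H'$. Since $x\in H$, we have $b_x(s)=0$. Since $x\in H'$, round $\rho_s$ is a stall.

Release rounds are at least $g$ apart, also across epochs, and no other round makes progress. Hence
$$Y\le P+\delta^{\rho_s}\frac{\delta^g}{1-\delta^g}.$$

So $\pi$ beats every strategy that plays $a$ by at least
$$\alpha\,\delta^{\rho_s}\,\frac{1-2\delta^g}{1-\delta^g}>0 .$$
Neither $\pi$ nor this margin depends on the conjecture. The inequality therefore holds in expectation under every permitted belief, and $a$ is not level $d-p$. ∎

## Appendix D: Proof for Corollary 5

**Sufficiency.** Consider a Nash equilibrium and a view reached with positive probability. Every action played there with positive probability is optimal under the conditional belief, so it is level 1. Almost surely the execution uses only level-1 actions, and Theorem 4 with $m=1$ applies.

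In a sequential equilibrium, every action in the support at any information set is optimal against the others' equilibrium strategies, under the belief at that set. By induction on $j$, all such actions are level $j$. In this induction, strategies are extended by level-$j$ actions to views that do not occur in the game. Theorem 4 with $m=k$ applies.

**Necessity.** Use Appendix A with $d=1$ for part 1 and $d=k$ for part 2.

Suppose some world has no sparse active history. For $d=1$, silence of all rational players is an insecure Nash equilibrium, since a unilateral deviation leaves every history sparse. For $d=k$, every execution of that world is insecure, and a sequential equilibrium exists by Fact 2.

Otherwise, take the game of Step 3 in Appendix A. Modify it by giving each player a bonus whenever it takes its scripted action at a scripted view. Choose each bonus to exceed, in present value, the whole range of the original utility. By Fact 2, the modified game has a sequential equilibrium. It follows the script, since departing forfeits the current bonus and all later ones.

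The same strategies and beliefs form a sequential equilibrium of the original game:

- Consistency of beliefs does not depend on payoffs.
- From an unscripted view no further bonus can be earned, so incentives there are unchanged.
- At a scripted view, Bayes' rule gives the true history. Departing from the script is strictly worse by (2), and deviations after the script are covered by the previous point.

This equilibrium forks. It is also a Nash equilibrium, which completes both parts. ∎
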